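# Lower Bounds for the Feasibility Pump for Mixed Integer Nonlinear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that the Feasibility Pump of Bonami, Cornuéjols, Lodi and Margot can need $2^{n-2}+1$ iterations on a feasible convex program with $n$ binary variables whose only nonlinear term is the square of one of these variables. Classical outer approximation solves the same program with two mixed integer linear programs. On a related family, from a suitable starting point, the number of iterations remains exponential when the integer subproblems are solved only within a small multiple of $n$ times their optimum. For one square, bounded conditioning and a wide range of tolerances $\varepsilon$, we show that the worst case is of order exactly $\sqrt n/\varepsilon$. Under Slater's condition, alternating the pump's objective with a random one gives $O(n^3)$ expected iterations on separable binary programs in extended form.

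## 1 Introduction

Bonami, Cornuéjols, Lodi and Margot [3] extended the Feasibility Pump (FP) of Fischetti, Glover and Lodi [7] to Mixed Integer NonLinear Programs. We study their algorithm on problems of the form

$$(MINLP)\quad\begin{cases}\min f(x,y)\\ g_k(x,y)\le 0 & k=1,\dots,m\\ (x,y)\in P,\quad x\in\mathbb Z^n\end{cases}$$

where $f$ is linear, $P$ is a polyhedron and the functions $g_k$ are convex and differentiable. The FP projects an integer point onto the continuous relaxation and linearizes the constraints at the projection. A mixed integer linear program (MILP) then finds the closest integer point that satisfies all linearizations so far. The convergence results of [3] rest on the fact that an infeasible integer point is never repeated. With $n$ binary variables, this bounds the number of points visited by $2^n$. Yet one iteration suffices on most of the test instances in [3]. We ask whether the bound can be improved when the nonlinearity is simple.

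The closest earlier result is due to Hijazi, Bonami and Ouorou [9]; see also [12]. They give a ball that contains no 0/1 point and for which every linear outer approximation needs $2^n$ inequalities to prove this. They also give the remedy, following Tawarmalani and Sahinidis [15]: each univariate term gets its own epigraph variable. For separable constraints in binary variables, this *extended formulation* makes the Outer Approximation algorithm (OA) of [6,8] terminate after at most $n+2$ MILPs. Earlier, Fletcher and Leyffer [8] showed that OA can creep through all the listed values of a discrete variable. Randomization in the linear pump is analyzed in [5], and cycling in OA in [14]. We know of no earlier lower bound for the FP on extended formulations.

Our main result is that the remedy fails for the FP, already with a single constraint $x_0^2\le z$ in which $x_0$ is binary. Our instance has $n$ binary variables, $O(n)$ continuous variables and $O(n)$ linear constraints. The FP visits $2^{n-2}$ infeasible points, each of them adjacent to a feasible one. So does the enhanced OA of [3, Section 7], whereas classical OA needs two MILPs. Thus the bound $2^n$ is tight within a factor of four even for one square, and replacing the feasibility subproblem of OA by a projection can have an exponential cost. Like the ball of [9], the instance is easy for a preprocessor that exploits the integrality of the squared variable. Unlike that ball, it is settled by one linearization, so the slowness is due to the choices made by the pump.

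Section 2 recalls the algorithms and Section 3 constructs the instances. Section 4 proves the main result and a version for inexact and perturbed MILPs. The last two sections show how far such lower bounds can go. Section 5 determines the effect of a stopping tolerance, and Section 6 that of random objectives.

## 2 Feasibility Pump When the Constraints Are Separable

Let $S$ be the feasible region of the continuous relaxation. Throughout, we assume *Slater's condition*: some point of $P$ satisfies $g_k<0$ for all $k$. We also assume that feasible subproblems attain their optimum. Both assumptions hold in our instances. The *linearization* of $g_k$ at $\bar q=(\bar x,\bar y)$ is the inequality
$$g_k(\bar q)+\nabla g_k(\bar q)^T(q-\bar q)\le 0$$
in the variables $q=(x,y)$.

**The Feasibility Pump.** The starting point $\bar q^0$ is an optimal solution of the continuous relaxation or, more generally, any point of $S$. Iteration $i\ge1$ obtains $\hat q^i=(\hat x^i,\hat y^i)$ from

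$$(FOA)^i\quad\begin{cases}\min\|x-\bar x^{i-1}\|_1\\ (x,y)\text{ satisfies the linearizations at }\bar q^0,\dots,\bar q^{i-1}\\ (x,y)\in P,\quad x\in\mathbb Z^n.\end{cases}$$

It then computes a *projection* $\bar q^i$ of $\hat x^i$, that is, a minimizer of $\|x-\hat x^i\|_2$ over $S$. The algorithm stops when $\bar x^i=\hat x^i$ or when the MILP is infeasible. We call $\bar x^{i-1}$ the *target* of the MILP. An integer vector $x$ *survives* if it extends to a feasible solution of the current MILP, and it is *feasible* if it extends to a point of $S$.

This is the *basic* FP. The *enhanced* FP also adds inequality (1) below after each projection. The next lemma, observed in [3] under another constraint qualification, shows that the two versions coincide here.

**Lemma 1** *Let $\bar q$ be a projection of $\hat x$. If $q=(x,y)\in P$ satisfies the linearizations of the constraints active at $\bar q$, then*
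$$(\bar x-\hat x)^T(x-\bar x)\ge0,\tag{1}$$
*and consequently $\|x-\hat x\|_2\ge\|\bar x-\hat x\|_2$.*

*Proof:* Let $q^\circ$ be a Slater point and let $0<\lambda\le1$. The direction $d=(1-\lambda)q+\lambda q^\circ-\bar q$ satisfies $\nabla g_k(\bar q)^Td\le\lambda g_k(q^\circ)<0$ for each active $k$. It is therefore a feasible direction of $S$ at $\bar q$, and its $x$-part has a nonnegative inner product with $\bar x-\hat x$. Let $\lambda$ tend to $0$. □

We call MINLP *separable binary* if $0\le x\le1$ on $P$ and every nonlinear constraint has the form $\varphi_k(x_{j(k)})\le z_k$, with $z_k$ a continuous variable. The variables $x_{j(k)}$ are the *nonlinear variables*, and $\nu$ denotes their number.

**Outer Approximation.** The master problem of OA minimizes $f$ over the constraints of $(FOA)^i$. Classical OA linearizes at a point with $x=\hat x^i$, whether or not $\hat x^i$ is feasible. On a separable binary problem, the constraints involving $x_j$ are from then on represented exactly for $x_j=\hat x^i_j$. A master solution that contains no new pair $(j,\hat x_j)$ with $x_j$ nonlinear is thus feasible, and hence optimal. There are $2\nu$ such pairs and the first solution contains $\nu$ of them, so $\nu+2$ master problems suffice.

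The *enhanced OA* of [3] instead linearizes at a projection of $\hat x^i$ when $\hat x^i$ is infeasible. It then performs a few FP iterations before returning to the master problem. Until a feasible point is known, these iterations carry no objective cutoff.

## 3 Instances with One Square

Let $r\ge2$, $N=2^r$ and $h_j=2^{r-j}$ for $j=1,\dots,r$. We use $r$ binary variables to select one of $N$ tangents of a parabola. The device is a one-sided variant of the sawtooth formulation of Beach, Hildebrand and Huchette [1], which is based on a construction of Yarotsky [16]. Its connection with the Gray code is also from [1].

For $a\in\{0,1\}^r$, put $\sigma_j=1-2a_j$ and define
$$s_r=1,\qquad s_j=h_j+\sigma_{j+1}s_{j+1}\quad(1\le j<r),\qquad s(a)=\sigma_1s_1 .$$
By backward induction, $(a_{j+1},\dots,a_r)\mapsto s_j$ is a bijection onto the odd integers in $(0,2h_j)$. Hence $a\mapsto s(a)$ is a bijection onto the odd integers in $(-N,N)$.

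**Lemma 2** *If $s(a')=s(a)+2$, then $a$ and $a'$ differ in exactly one coordinate $j$. Every $a''$ with $s(a'')>s(a)$ differs from $a$ in one of the coordinates $1,\dots,j$.*

*Proof:* Let $j$ be the first coordinate in which $a$ and $a'$ differ. We have $s(a)=c+\sigma_1\cdots\sigma_js_j$, where $c$ depends only on $a_1,\dots,a_{j-1}$. Thus $s(a)=c-s_j$ and $s(a')=c+s'_j$. This forces $s_j=s'_j=1$, so the later coordinates agree. If $a''$ agrees with $a$ in coordinates $1,\dots,j$, then $s(a'')=c-s''_j\le s(a)$. □

Given constants $M_j\ge10N$, consider the inequalities
$$w_j+h_j\le w_{j-1}+M_jx_j,\qquad w_j+h_j\le-w_{j-1}+M_j(1-x_j)\qquad j=1,\dots,r\tag{2}$$
and the affine function $T(w)=\sum_{j=1}^r(2h_jw_j+h_j^2)$.

**Lemma 3** *Let $a\in\{0,1\}^r$, $s=s(a)$, $x\in[0,1]^r$ and $d_j=|x_j-a_j|$. Then (2) implies*
$$T(w)\le2sw_0-s^2+\sum_{j=1}^r2M_js_jd_j.\tag{3}$$
*If $|w_0|\le2N$ and $\sum_jM_jd_j\le N$, some choice of $w_1,\dots,w_r$ satisfies (2) and gives equality in (3).*

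*Proof:* Put $e_j=w_j+h_j-\sigma_jw_{j-1}$. We claim that
$$\sum_{l\ge j}(2h_lw_l+h_l^2)=2s_j(w_j+h_j)-s_j^2+2\sum_{l>j}s_le_l .$$
This is clear for $j=r$. To pass from $j+1$ to $j$, substitute $w_{j+1}+h_{j+1}=\sigma_{j+1}w_j+e_{j+1}$ and $\sigma_{j+1}s_{j+1}=s_j-h_j$. For $j=1$ we obtain $T(w)=2sw_0-s^2+2\sum_js_je_j$.

In some order, the two inequalities (2) read
$$e_j\le M_jd_j\qquad\text{and}\qquad e_j+2\sigma_jw_{j-1}\le M_j(1-d_j).$$
The first gives (3), because $s_j>0$. For the last assertion, choose $e_j=M_jd_j$. Then $|w_j|\le|w_0|+\sum_lh_l+\sum_le_l<4N$ for all $j$. The second inequality holds because $2M_jd_j+2|w_{j-1}|<10N\le M_j$. □

**The instances.** Let $K>4N$. There are binary variables $x_0,\dots,x_{r+1}$ and continuous variables $w_1,\dots,w_r,z$. With the abbreviation $w_0=2N-Kx_0$, the constraints are

$$(Q)\quad\begin{cases}w_0^2\le z\\ z\le T(w)-N+10N^2x_{r+1}\\ (x,w)\text{ satisfies (2)}\\ w_0\ge-2N,\quad z\ge-12N^2\\ x\in\{0,1\}^{r+2}.\end{cases}$$

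In terms of $z'=(z-4N^2+4NKx_0)/K^2$, the nonlinear constraint is $x_0^2\le z'$. This change of variable does not affect the FP.

Since $K>4N$, every integer solution of the linear constraints has the form $x=(0,a,b)$ with $a\in\{0,1\}^r$ and $b\in\{0,1\}$. At such a point $w_0=2N$. By Lemma 3, the largest value of $z$ that the linear constraints allow is
$$4N^2-(2N-s(a))^2-N+10N^2b.\tag{4}$$
For $b=1$ this exceeds $4N^2$, so the point is feasible and Slater's condition holds. For $b=0$ it lies between $-12N^2$ and $4N^2-N$, so the point satisfies the linear constraints but is infeasible. Denote the infeasible points by $\xi^0,\dots,\xi^{N-1}$, in increasing order of $s$.

The next lemma is the heart of the construction. When $K$ is large, moving $x_0$ costs almost nothing. The projection therefore moves $w_0$ to where the selected line is closest to the parabola, and this is far from the value $2N$ that matters for integer points.

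**Lemma 4** *Let $1\le p<\infty$, and let $\omega_0,\dots,\omega_{r+1}$ be positive weights with*
$$\frac K{3\omega_0}\ \ge\ \sum_{j=1}^r\frac{4M_jh_j}{\omega_j}+\frac{10N^2}{\omega_{r+1}}.\tag{5}$$
*Let $\hat x=(0,a,0)$ and $s=s(a)$. Put $\gamma_j=2M_js_j$ for $1\le j\le r$ and $\gamma_{r+1}=10N^2$. Every minimizer of $\sum_j|\omega_j(x_j-\hat x_j)|^p$ over the continuous relaxation of $(Q)$ satisfies*
$$s\le\bar w_0\le s+1,\qquad\frac NK\le\bar x_0\le\frac{3N}K,\qquad\sum_{j=1}^{r+1}d_j\le\frac1{16},$$
*where $d_j=|\bar x_j-\hat x_j|$. For $p=2$ and unit weights, $(d_1,\dots,d_{r+1})$ is a positive multiple of $\gamma$.*

*Proof:* For a point of the relaxation, put $d_j=|x_j-\hat x_j|$ and $\delta=w_0-s=2N-s-Kx_0$. The first two constraints of $(Q)$ and (3) give
$$N+\delta^2\le\sum_{j=1}^{r+1}\gamma_jd_j.\tag{6}$$
We first minimize the objective over $x_0\ge0$ and $d\ge0$ subject to (6) alone. Let $\Gamma$ be the norm of $(\gamma_j/\omega_j)_{j\ge1}$ dual to the $L_p$ norm. By (5), $\Gamma\le K/(3\omega_0)$. For fixed $\delta\le2N-s$, Hölder's inequality shows that the minimum is
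$$F(\delta)=A^p+B^p,\qquad A=\frac{\omega_0(2N-s-\delta)}K,\qquad B=\frac{N+\delta^2}\Gamma,$$
and that it is attained only with equality in (6).

The function $F$ is strictly decreasing for $\delta\le0$. For $\delta\ge1$ we have $A\le3N\omega_0/K\le B$, and so
$$F'(\delta)/p=2\delta B^{p-1}/\Gamma-\omega_0A^{p-1}/K>0 .$$
Hence every minimizer has $0\le\delta\le1$ and $\sum_j\gamma_jd_j\le N+1$. The stated bounds follow from $|s|\le N-1$, $\gamma_j\ge20N$ and $N\ge4$. The last assertion is the equality case of the Cauchy–Schwarz inequality.

Finally, such a minimizer has $|w_0|\le N$ and $\sum_{j\le r}M_jd_j\le(N+1)/2$. By Lemma 3, it extends to a point of the continuous relaxation with $z=w_0^2$. The two minimization problems therefore have the same optimal vectors $x$. □

**Lemma 5** *Let $\xi^t=(0,a,0)$. A linearization at a point with $s(a)\le\bar w_0\le s(a)+1$ excludes $\xi^0,\dots,\xi^t$ and no other integer point. A linearization with $\bar w_0=-2N$ excludes none. An integer point survives several linearizations if it survives each of them.*

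*Proof:* At integer points a linearization reads $z\ge4N^2-(2N-\bar w_0)^2$. This is a lower bound on $z$ alone, which proves the last assertion. Feasible points always survive. By (4), the point $(0,a',0)$ survives if and only if
$$(2N-s(a'))^2+N\le(2N-\bar w_0)^2 .$$
This fails if $s(a')\le\bar w_0$. It holds if $s(a')\ge\bar w_0+1$, since $2N-s(a')>N$. □

*Example 1* Take $r=2$. The vectors $a=(1,0),(1,1),(0,1),(0,0)$ have $s=-3,-1,1,3$. At $\xi^0,\dots,\xi^3$, the largest values of $z$ are $-61,-21,11,35$. The linearizations at the four projections give lower bounds on $z$ in the intervals $[-57,-36]$, $[-17,0]$, $[15,28]$ and $[39,48]$. Taken in this order, each removes one new point. The linearization at $x_0=0$ gives $z\ge64$ and removes all four. □

## 4 Exponential Lower Bounds

**Theorem 1** *For every $n\ge4$ there is a feasible separable binary MINLP with $n$ binary variables, $O(n)$ continuous variables and linear constraints, integer coefficients of $O(n^2)$ bits, and one nonlinear constraint, which is quadratic, with the following properties. Started from any optimal solution of the continuous relaxation, and for any choice of optimal solutions of the subproblems,*

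1. *the basic FP and the enhanced FP perform $2^{n-2}+1$ iterations;*
2. *the enhanced OA visits $2^{n-2}$ infeasible integer points before the first feasible one;*
3. *classical OA obtains an optimal solution from its second master problem.*

*Proof:* Take $(Q)$ with $r=n-2$, $M_j=10N^{j+1}$ and $K=150N^{r+2}$. Then (5) holds with unit weights. Since $1\le s_j<N$, for every $a$ we have
$$\gamma_{r+1}<\gamma_1<\gamma_2<\dots<\gamma_r.\tag{7}$$
Add continuous variables $v_1,\dots,v_r$, put $v_0=-2N$, and require $(x,v)$ to satisfy (2). This does not restrict the other variables, because the $v_j$ can successively be chosen small enough. The objective is
$$f=-T(v)+10N^2x_{r+1}-x_0 .$$

We first determine the starting point. Adding the two inequalities (2) gives $v_j\le M_j/2-h_j$. Equality for all $j$ is possible exactly when $x_j=\frac12-v_{j-1}/M_j$ for $j=1,\dots,r$. These values satisfy $\frac12<x_1<1$ and $0<x_j<\frac12$ for $2\le j\le r$. The other two terms of $f$ are smallest for $x_{r+1}=0$ and $w_0=-2N$. These choices are compatible: take $w=v$ and $z=4N^2$, and note that $T(v)\ge h_1(M_1-h_1)\ge4N^2+N$. Hence they determine $\bar x^0$.

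By Lemma 5, the first linearization excludes no integer point. The unique integer point closest to $\bar x^0$ has $a=(1,0,\dots,0)$ and $b=0$. Here $s(a)=1-N$, so $\hat x^1=\xi^0$.

Now suppose that $\xi^0,\dots,\xi^t$ have been projected, and let $\bar x$ be the projection of $\xi^t$. By Lemmas 4 and 5, the survivors are $\xi^{t+1},\dots,\xi^{N-1}$ and the feasible points. A survivor $x$ has objective value
$$\|x-\bar x\|_1=\|\xi^t-\bar x\|_1+\sum_{j:\,x_j\ne\xi^t_j}(1-2d_j),\tag{8}$$
and every term of the sum lies in $[\frac78,1]$.

Let $t<N-1$, and let $j$ be the coordinate in which $\xi^{t+1}$ differs from $\xi^t$. By (8), an optimal solution changes exactly one coordinate. By Lemma 2, this coordinate is one of $1,\dots,j$ or $r+1$. Among these, $j$ alone has the largest $d_j$, by (7) and Lemma 4. So the next point is $\xi^{t+1}$. After $\xi^{N-1}$ only feasible points survive. Together with Lemma 1, this proves the first statement.

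By Lemma 3, the least value of $f$ at $(0,a,b)$ is $(2N+s(a))^2-4N^2+10N^2b$. This increases strictly along $\xi^0,\dots,\xi^{N-1}$ and is larger still at the feasible points. Thus the OA master problem also selects the first surviving $\xi^t$. The enhanced OA projects each of these points, whichever MILP produced it, and the second statement follows.

Classical OA linearizes at $x_0=0$ after its first master problem. All integer points have $x_0=0$, so its second master problem is exact. □

Note that the FP follows the same path if $x_0$ is declared continuous, in which case integrality no longer fixes it. Indeed, (6) shows that the points $\xi^t$ remain infeasible and that their projections have $\delta=0$ and $d$ proportional to $\gamma$. Visited points are excluded by Lemma 1, and later points survive with $w_0=2N$.

The proof of Theorem 1 uses small differences between the terms in (8). The implementation in [3] does not solve its MILPs to optimality, and the pump of [7] perturbs its iterates. We now make the bound insensitive to such changes by adding variables that keep distant parts of the path far apart.

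**Lemma 6** *Let $E$ be a map from $\{0,1\}^{r+1}$ to binary vectors, given by a Boolean circuit. One can add to $(Q)$ binary variables $\eta$, continuous variables and linear constraints, linearly many in the size of the circuit, so that the integer points become the vectors $(x,E(x_1,\dots,x_{r+1}))$. Lemmas 4 and 5 remain valid when $\|\eta-\hat\eta\|_p^p$ is added to the objective of the projection, and every projection has $\bar\eta=\hat\eta$.*

*Proof:* We may assume that all gates are NAND gates. Represent input $j$ by $u_j\in[0,1]$ with $2x_j-1\le u_j\le2x_j$. Represent a gate with inputs $u,u'$ by $u''\in[0,1]$ with $u''\ge1-u$, $u''\ge1-u'$ and $u''\le2-u-u'$. Set $\eta$ equal to the outputs.

For binary $\hat x$, these constraints force all new variables to their Boolean values. The same values remain feasible for every $x$ in the unit cube with $|x_j-\hat x_j|\le\frac12$ for $j\ge1$. Hence each minimizer in Lemma 4 extends at no cost. □

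Call a run of the basic FP *$R$-local* if each $\hat x^{i+1}$ is a survivor, chosen in any way subject to one condition: whenever some survivor is within Hamming distance $2$ of $\hat x^i$, the point $\hat x^{i+1}$ is within Hamming distance $R$ of $\hat x^i$.

**Theorem 2** *For every $r\ge2$ there is a feasible separable binary MINLP of size polynomial in $r$, with $n=27r+2$ binary variables and one nonlinear constraint, which is quadratic, together with an integer point $\hat x^0$, such that the following holds. For projections in any $L_p$ norm with $1\le p<\infty$, every $2r$-local run started at a projection of $\hat x^0$ performs at least $(2^r-1)/(48r)$ iterations. In particular this applies*

1. *if each MILP is solved only within a factor $r/2$ of its optimum, or*
2. *if each MILP is solved exactly after its target has been moved by an arbitrary vector of $L_1$ norm at most $r-2$.*

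*Proof:* There is a linear map $G:\mathbb F_2^r\to\mathbb F_2^{8r}$ whose values at distinct arguments differ in more than $2r$ places. Indeed, by Hoeffding's inequality, a random linear map sends a given nonzero vector to a word of weight at most $2r$ with probability at most $e^{-r}$, and $2^re^{-r}<1$. Identify $\mathbb F_2^r$ with $\{0,\dots,N-1\}$ by binary expansion.

We interpolate between repeated codewords, as in the robust Gray codes of Lolck and Pagh [11]. For $0\le t<N$, write $t=24r\alpha+\beta$ with $0\le\beta<24r$. Start from three consecutive copies of $G(\alpha)$, and overwrite the first $\beta$ bits with the corresponding bits of three copies of $G(\alpha+1)$. Call the result $H(t)$.

The words $H(t)$ and $H(t+1)$ differ in at most one bit. At least two of the three blocks of $H(t)$ belong to $\{G(\alpha),G(\alpha+1)\}$. If $t'\ge t+48r$, then $\alpha'\ge\alpha+2$, so in some block $H(t)$ and $H(t')$ hold distinct codewords. They then differ in more than $2r$ bits.

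Take $(Q)$ with $M_j=10N$ and $K=400N^2$, which satisfy (5) with unit weights. Apply Lemma 6 to the map whose value at $(a,b)$ is $H((s(a)+N-1)/2)$ followed by $2r$ copies of $b$. This map has a circuit of polynomial size. Keep the notation $\xi^t$ for the extended points, and let $\hat x^0=\xi^0$.

Suppose that the run has so far visited points $\xi^t$ with increasing indices, the last of which is $t<N-1$. Then $\xi^{t+1}$ survives and is within distance $2$ of $\xi^t$. The feasible points, and all $\xi^{t'}$ with $t'\ge t+48r$, are at distance more than $2r$. So the next point is some $\xi^{t'}$ with $t<t'<t+48r$. The run cannot stop before it reaches $\xi^{N-1}$, which gives the bound.

It remains to check that both special cases are $2r$-local along this path. Lemmas 4 and 6 give $\|\bar x^i-\hat x^i\|_1\le\frac18$. In the first case, a step has length at most $\frac r2(2+\frac18)+\frac18\le2r$. In the second, it has length at most $2(r-2+\frac18)+2\le2r$. □

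## 5 Convergence to Within a Tolerance

The points visited in Section 4 are exponentially close to the continuous relaxation. We now show that long runs must come close to it, and we determine the exact trade-off. Call iteration $i$ *$\varepsilon$-far* if $\|\bar x^i-\hat x^i\|_2\ge\varepsilon$.

Assume that each $g_k$ depends on two variables, integer or continuous, and let $\Pi_k$ be the coordinate projection onto their plane. Assume that $\Pi_k(P)$ is bounded and that $\Pi_k(S)$ has positive area. We measure conditioning by
$$\kappa=\max_k\frac{\operatorname{area}\Pi_k(P)}{\operatorname{area}\Pi_k(S)} .$$
Assume also that the projection of $P$ onto the $x$-space has finite Euclidean diameter $D$.

**Theorem 3** *Under these assumptions and Slater's condition, the FP has at most*
$$128\,m^2(1+\log_2\kappa)\,\frac D\varepsilon$$
*$\varepsilon$-far iterations, whichever feasible solutions of the MILPs are used.*

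*Proof:* We may assume that $\varepsilon\le D$. Put $\lambda=\varepsilon/(mD)\le1$ and $C_i=\operatorname{conv}(S\cup\{\hat q^l:l\ge i\})$. If $g_k$ is active at $\bar q^i$, write its linearization as $\ell_{ik}\le0$. This inequality holds on $C_{i+1}$. The supremum $\beta_{ik}$ of $-\ell_{ik}$ over $C_{i+1}$ is finite, and it is positive by Slater's condition.

We claim that every $\varepsilon$-far iteration $i$ has an active $k$ with
$$\ell_{ik}(\hat q^i)\ge\lambda\beta_{ik}.\tag{9}$$
Suppose not. For each of the $m'\le m$ active constraints, choose $c^k\in C_{i+1}$ with $\ell_{ik}(\hat q^i)+\lambda\ell_{ik}(c^k)\le0$. The point $(\hat q^i+\lambda\sum_kc^k)/(1+\lambda m')$ lies in $P$ and satisfies all active linearizations. Its $x$-part is at distance less than $\lambda mD=\varepsilon$ from $\hat x^i$, contrary to Lemma 1.

Fix $k$. From now on, identify points and sets with their images under $\Pi_k$. Divide the iterations satisfying (9) into at most $1+\log_2\kappa$ groups, in each of which the area of $C_i$ varies by a factor of at most two.

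Consider one group. By John's theorem [10], we can choose affine coordinates in which the closure of its largest set $C_i$ lies in the unit disc and contains a disc of radius $\frac12$. Every $C_i$ of the group then has area at least $\pi/8$, and hence width at least $\pi/16$ in every direction. Scale $\ell_{ik}$ so that its gradient $e_i$ is a unit vector. The set $C_i$ lies in the strip $-\beta_{ik}\le\ell_{ik}\le\ell_{ik}(\hat q^i)$, so (9) gives $\ell_{ik}(\hat q^i)\ge\lambda\pi/32$.

Let $i<l$ belong to the group. Since $\bar q^i\in S$, we have $e_l^T(\hat q^l-\bar q^i)\ge\lambda\pi/32$. Since $\hat q^l$ satisfies the linearization at $\bar q^i$, we have $e_i^T(\hat q^l-\bar q^i)\le0$. Both points lie in the unit disc, so $\|e_l-e_i\|_2\ge\lambda\pi/64$. The group therefore has at most $128/\lambda$ members. Summing over the groups and over $k$ completes the proof. □

For binary variables $D\le\sqrt n$. With $m=1$ and bounded $\kappa$, Theorem 3 gives $O(\sqrt n/\varepsilon)$. One square attains this order.

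**Theorem 4** *There is a constant $c>0$ with the following property. Whenever $2^{-c\sqrt n}\le\varepsilon/\sqrt n\le c$, there is a feasible separable binary MINLP with $n$ binary variables, $\kappa<11$ and one nonlinear constraint, which is quadratic, on which the first $\lceil c\sqrt n/\varepsilon\rceil$ iterations of the FP from a suitable starting point are all $\varepsilon$-far.*

*Proof:* Let $L=\lfloor n/7\rfloor$, and let $N=2^r$ be the largest power of two not exceeding $\sqrt L/(400\varepsilon)$. For small enough $c$, the hypothesis gives $2\le r\le\sqrt L$ and $N-1\ge c\sqrt n/\varepsilon$. Take $(Q)$ with $M_j=10N$ and $K=400N^2$.

Put $L_0=L_{r+1}=L$ and $L_j=\lceil L2^{-j}\rceil$ for $1\le j\le r$. Replace $x_j$ by $L_j$ binary variables tied together by equations. The Euclidean projection is then that of Lemma 4 with $\omega_j=\sqrt{L_j}$. Condition (5) holds, since its right-hand side is at most
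$$\Big(40\sum_{j\ge1}2^{-j/2}+10\Big)\frac{N^2}{\sqrt L}<\frac{107N^2}{\sqrt L}.$$
Using Lemma 6, add $L'_j$ further copies of $x_j$ as circuit outputs, where $L'_j=L_{j+1}+\dots+L_r$ for $1\le j\le r$ and $L'_{r+1}=L_1+\dots+L_r$. The number of binary variables is at most
$$2L+\sum_{j=1}^r(j+1)L_j\le5L+2r^2\le n .$$
Add variables fixed to zero to reach $n$.

Start from a projection of $\xi^0$. In the analogue of (8), changing $x_j$ and all its copies costs $L'_j+L_j(1-2d_j)$, which lies in $(L'_j,L'_j+L_j]$. These costs are positive, they decrease strictly for $j=1,\dots,r$, and the largest is that of $x_{r+1}$. By Lemmas 2 and 5, the FP visits $\xi^1,\dots,\xi^{N-1}$ in this order. In each of these iterations, the copies of $x_0$ alone contribute a distance $\sqrt L\,\bar x_0\ge\sqrt L/(400N)\ge\varepsilon$.

To bound $\kappa$, use the coordinates $(w_0,z)$. Since (2) implies $T(w)\le\sum_jh_jM_j\le10N^2$, the image of $P$ lies in $[-2N,2N]\times[-12N^2,20N^2]$. Taking $s(a)=1$ and $x_{r+1}=1$, Lemma 3 shows that the image of $S$ contains $[-2N,2N]\times[4N^2,7N^2]$. Hence $\kappa\le32/3$. □

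## 6 Randomizing the Feasibility Pump

Theorem 2 applies to every rule that stays near the previous point. Its locality assumption cannot be dropped in favor of a random rule, on any separable binary instance. Call an iteration *random* if its target is drawn uniformly from $[0,1]^n$, independently of the past, and its MILP is solved exactly. The proof below combines a sampling argument in the spirit of Clarkson [4] with the isolation argument of Mulmuley, Vazirani and Vazirani [13].

**Theorem 5** *Consider a separable binary MINLP with $\nu$ nonlinear variables that satisfies Slater's condition. If every second iteration of the FP is random, the expected number of iterations until it finds a feasible solution or proves infeasibility is $O((\nu+1)n^2)$. The constant is absolute.*

*Proof:* We declare the set of survivors empty once a feasible solution has been found. For binary $x$, let $\bar x(x)$ be the $x$-part of its projection, which is unique. For a nonlinear variable $x_j$, let $l_j$ and $u_j$ be its least and greatest values at the linearization points so far.

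By convexity, the tangent of $\varphi_k$ at $\tau\in[0,1]$ has a value at $0$ that is nonincreasing in $\tau$, and a value at $1$ that is nondecreasing in $\tau$. Hence, at binary points, a tangent taken within $[l_j,u_j]$ is implied by those already present. By Lemma 1, an infeasible survivor $x$ must therefore have $\bar x_j(x)<l_j$ or $\bar x_j(x)>u_j$ for some nonlinear $x_j$.

These $2\nu$ conditions, together with feasibility, define $J=2\nu+1$ classes of survivors. The classes cover all survivors and only shrink over time. When a member $x$ of one of the first $2\nu$ classes is selected, that class retains only points whose value $\bar x_j$ is strictly more extreme than $\bar x_j(x)$. When a feasible point is selected, all classes become empty.

Divide the run into phases of $8J$ iterations, padding the last with idle ones. Let $X\ne\emptyset$ be the set of survivors at the start of a phase, and $X'$ the set at its end. Let $\mu$ be the distribution of the point of $X$ nearest to a random target. This point is almost surely unique, and a random iteration selects it if it still survives.

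Suppose that a class has $\mu$-mass $\alpha$. With probability at least $\alpha^2/2$, two independent samples from $\mu$ both lie in the class and the second is not more extreme than the first. A random iteration thus lowers the mass of the class by at least $\alpha^2/2$ in expectation. The same is true of the feasible class.

Let $\Phi_t$ be the expected sum of the $J$ masses after $t$ random iterations of the phase. The function $\Phi\mapsto\Phi-\Phi^2/(2J)$ is concave and increasing on $[0,J]$. By the inequalities of Cauchy–Schwarz and Jensen,
$$\Phi_{t+1}\le\Phi_t-\Phi_t^2/(2J),\qquad\text{and hence}\qquad\Phi_t\le2J/t .$$
Taking $t=4J$ shows that $\beta=\mu(X\setminus X')$ has expectation at least $\frac12$.

For binary $x$, minimizing the $L_1$ distance to a random target amounts to maximizing $\theta^Tx$ with $\theta$ uniform in $[-1,1]^n$. Define
$$W(X)=\mathbb E\max_{x\in X}\theta^Tx\in[0,n/4],\qquad W(\emptyset)=-\frac1{2n}.$$
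We claim that for fixed sets $X'\subseteq X$,
$$W(X)-W(X')\ge\frac{\beta^2}{2n}.\tag{10}$$
This is clear if $X'$ is empty. Otherwise, suppose that the maximizer over $X$ lies outside $X'$ and that the two maxima differ by at most $\tau$. Then, for some $j$, the best point of $X$ with $x_j=0$ and the best with $x_j=1$ differ in value by at most $\tau$. Given the other coordinates of $\theta$, this confines $\theta_j$ to an interval of length $2\tau$, which has probability at most $\tau$. So the two maxima differ by more than $\tau$ with probability at least $\beta-n\tau$. Integrating over $0\le\tau\le\beta/n$ gives (10).

Each phase that begins with a survivor therefore lowers $W$ by at least $1/(8n)$ in conditional expectation. The total decrease is at most $n/4+1/(2n)$, so the expected number of such phases is at most $2n^2+4$. One more MILP may be needed to detect infeasibility. The expected number of iterations is thus at most $16(2\nu+1)(n^2+2)+1$. □

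In particular, on the instances of Theorem 1, making every second iteration random reduces the number of iterations from $2^{n-2}+1$ to $O(n^2)$ in expectation.
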